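# Inverse linear-quadratic optimal control for indistinguishable homogeneous agents: optimal conditioning, efficiency, and unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the state cost of a discrete-time, finite-horizon linear-quadratic regulator from noisy, unpaired snapshots of $M$ identical agents. For known noise covariance, Zhang and Ringh gave a consistent semidefinite programming estimator and asked whether its conditioning can be improved. We construct a different convex estimator. Let $\sigma$ be the noise level, $\beta$ the norm of the input matrix, and $\gamma$ the smallest singular value of the controllability matrix. If the noise has finite fourth moments, the horizon is fixed, and the other data lie in a bounded nondegenerate range, the error is $O(\sigma/(\beta\gamma\sqrt M))$. For Gaussian noise this order is optimal, even if the pairing is revealed. For Gaussian noise and a positive definite cost, the asymptotic error of the earlier estimator has order $\sigma/(\gamma^2\sqrt M)$, which is larger by the condition number of the controllability matrix. If the initial values are Gaussian as well, the new estimator is asymptotically efficient. Finally, if the cost is detectable and the horizon is at least $4n^2+1$, where $n$ is the state dimension, the noise covariance need not be known: it is globally identifiable together with the cost. Given a norm bound on the cost, a nonconvex estimator is then consistent.

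## 1 Introduction

Inverse Optimal Control (IOC) goes back to Kalman [7] and asks which objective function explains an observed behaviour. When a large population is recorded by a camera, the data are often snapshots in which the agents cannot be matched between frames. For agents governed by a common finite-horizon linear-quadratic regulator (LQR), Zhang and Ringh [15] showed that the state cost $\bar Q$ can still be found by semidefinite programming. Their solution is exact for noiseless data. It converges in probability for noisy data, provided that the noise covariance and a norm bound on $\bar Q$ are known. Three issues remain:

1. Consistency does not quantify the error. The rate $M^{-1/2}$ and asymptotic normality are conjectured in [15, Sec. 6.2].
2. The estimates are poor when the controllability matrix is ill-conditioned. Whether this can be improved is posed as an open question in [15, Sec. 7].
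3. The noise covariance is rarely known, and without the pairing it cannot be removed by correlating an agent's observations across time.

For paired trajectories, identifiability and consistency were shown in [18]. The convex approach was extended to indefinite costs and process noise in [16], again with known covariances, and to averaged costs in [17]. These are consistency results. Conditioning of a continuous-time problem with unknown dynamics is studied in [14]. For populations, [8] treats identifiability of linear-quadratic mean field games from exact mean and covariance trajectories, and [10] gives rates for finite-state games observed through trajectories. Minimax rates for transport maps between unlabelled snapshots appear in [9], which also exploits that the same particles are seen repeatedly. To our knowledge, none of these works settles the issues above.

In this work we address all three. Let $\beta,\gamma,\sigma$ be as in the abstract. Orders of magnitude refer to a fixed horizon and to regular data in the sense of Definitions 2.1 and 4.1. The contributions are:

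(i) We give a convex estimator that needs no norm bound, is exact for noiseless data, and is strongly consistent under the assumptions of [15]. If the noise has finite fourth moments, it has a finite-sample error bound of order $\sigma/(\beta\gamma\sqrt M)$. For Gaussian noise there is a matching lower bound, valid even when the pairing is known.

(ii) For Gaussian noise and initial values, and $\bar Q\succ0$, we find the exact local asymptotic minimax risk for unpaired snapshots and show that the estimator attains it.

(iii) For $\bar Q\succ0$ strictly within the norm bound, and nondegenerate noise with finite fourth moments, we prove the conjecture in [15]. For Gaussian noise, we show that the estimator of [15] loses a factor of the order of the condition number of the controllability matrix.

(iv) For detectable costs and horizon $N\ge4n^2+1$, we show that the cost and an unknown noise covariance are jointly identifiable. Given a norm bound, a nonconvex estimator is consistent. An example shows that the identifiability result fails without detectability.

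Section 2 formulates the problem and determines the conditioning of the model. Sections 3 and 4 treat the noiseless and the noisy case. Section 5 compares the two estimators, Section 6 treats an unknown noise covariance, and Section 7 concludes.

*Notation:* $\mathbb S^n$ and $\mathbb S^n_+$ denote the symmetric and the positive semidefinite $n\times n$ matrices. We use $\langle U,V\rangle=\operatorname{tr}(U^TV)$ and the Frobenius norm $\|\cdot\|$, also for tuples of matrices. Further, $\operatorname{sym}(U)=U+U^T$, $B^\dagger$ is the pseudoinverse, and $J^*$ is the adjoint of a linear map $J$.

## 2 Problem formulation and conditioning of the model structure

Each agent $i=1,\dots,M$ starts from its own initial value $x_1^i\in\mathbb R^n$ and solves

$$
\min\ \sum_{t=1}^N x_t^{T}\bar Qx_t+\sum_{t=1}^{N-1}\|u_t\|^2\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t, \tag{1}
$$

where $\bar Q\in\mathbb S^n_+$ is unknown and $A$, $B$, $N$ are known. The following assumption holds throughout.

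**Assumption 1 (Controllability).** $A$ is invertible, $B$ has full column rank, and $\Gamma=[B,AB,\dots,A^{N-2}B]$ has rank $n$.

The rank condition holds if $(A,B)$ is controllable and $N\ge n+1$, as assumed in [15]. Put $\beta=\|B\|$, let $\gamma$ be the $n$th singular value of $\Gamma$, and let $\kappa=\|\Gamma\|/\gamma$. Note that $\|\Delta\Gamma\|\ge\gamma\|\Delta\|$ for $\Delta\in\mathbb S^n$. Equality holds for $\Delta=ww^T$, where $w$ is a unit vector with $\|w^T\Gamma\|=\gamma$.

For a cost $Q\in\mathbb S^n_+$, the optimal control is $u_t=K_tx_t$, where $P_N=Q$ and

$$
\begin{gathered}
R_t=I+B^TP_{t+1}B,\qquad K_t=-R_t^{-1}B^TP_{t+1}A,\qquad F_t=A+BK_t,\\
P_t=Q+K_t^TK_t+F_t^TP_{t+1}F_t .
\end{gathered}\tag{2}
$$

A bar marks the quantities that belong to $\bar Q$. We use the standard identities

$$
K_t=-B^TP_{t+1}F_t,\qquad F_t=(I+BB^TP_{t+1})^{-1}A,\qquad P_t=Q+A^TP_{t+1}F_t, \tag{3}
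$$

and, for any gain $K$, the completion of squares

$$
Q+K^TK+(A+BK)^TP_{t+1}(A+BK)-P_t=(K-K_t)^TR_t(K-K_t). \tag{4}
$$

Write $\Phi_{s,t}=F_{s-1}\cdots F_t$, with $\Phi_{t,t}=I$, and $\Phi_t=\Phi_{t,1}$. If the initial values have second moment $S_1$, then the states at time $t$ have second moment $S_t=\Phi_tS_1\Phi_t^T$.

**Problem 1 (IOC for indistinguishable agents).** Let $y_t^i=x_t^i+v_t^i$, where $v_t^i$ is observation noise. Estimate $\bar Q$ from the $N$ unordered collections $\{y_t^1,\dots,y_t^M\}$, $t=1,\dots,N$.

To isolate the effect of weak controllability, we keep the other data in a bounded range.

**Definition 2.1 (Regular instance).** An instance is *$L$-regular* if $\|A\|$, $\|A^{-1}\|$, $\beta$, $\beta\|B^\dagger\|$, $\|\bar Q\|$, $\|S_1\|$ and $\|S_1^{-1}\|$ are at most $L$.

Every instance with $S_1\succ0$ is $L$-regular for some $L$, while $\beta$ and $\gamma$ can be arbitrarily small for fixed $L$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(n,N,L)$. In an $L$-regular instance, (2) and (3) show that $\bar P_t$, $\bar R_t^{\pm1}$, $\bar F_t^{\pm1}$ and $S_t^{\pm1}$ are $O(1)$. Moreover, $\|\Gamma\|\asymp\beta$.

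Next, differentiate $(Q,S_1)\mapsto(S_1,\dots,S_N)$ in a direction $(\Delta,U_1)$. Let $\Pi_t$ and $U_t$ be the derivatives of $P_t$ and $S_t$. By (3), the derivative of $F_t$ is $-BR_t^{-1}B^T\Pi_{t+1}F_t$, and

$$
\begin{aligned}
\Pi_N&=\Delta,\qquad \Pi_t=\Delta+F_t^T\Pi_{t+1}F_t,\\
U_{t+1}&=F_tU_tF_t^T-\operatorname{sym}\big(BR_t^{-1}B^T\Pi_{t+1}F_tS_tF_t^T\big).
\end{aligned}\tag{5}
$$

We write $J(\Delta,U_1)=(U_1,\dots,U_N)$. The recursion (5) also defines a linear map when its coefficients do not come from (2).

**Lemma 2.1 (Conditioning).** Let $A,B$ be as in Definition 2.1. Let $F_t=A+BK_t$, $R_t\succ0$ and $S_t\succ0$ be any matrices such that $F_t^{\pm1},R_t^{\pm1},S_t^{\pm1}$ are $O(1)$. Then

$$
\sum_{t=2}^N\|\Pi_tB\|^2\asymp\|\Delta\Gamma\|^2,\qquad \|J(\Delta,U_1)\|\asymp\|U_1\|+\beta\|\Delta\Gamma\|. \tag{6}
$$

**Proof.** Since $K_t=B^\dagger(F_t-A)$, we have $\beta\|K_t\|\le C$. For $2\le t\le s\le N$,

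$$
\Phi_{s,t}B=A^{s-t}B+\sum_{r=t}^{s-1}A^{s-1-r}B\,(K_r\Phi_{r,t}B),
$$

which equals $\Gamma$ times a matrix of norm $O(1)$. As $\Pi_t=\sum_{s=t}^N\Phi_{s,t}^T\Delta\Phi_{s,t}$, it follows that $\|\Pi_tB\|\le C\|\Delta\Gamma\|$.

Conversely, let $a_j=\max_{j+2\le t\le N}\|\Pi_tA^jB\|$ for $0\le j\le N-2$. For $j+2\le t\le N-1$, (5) gives

$$
F_t^T\Pi_{t+1}A^{j+1}B=(\Pi_t-\Pi_N)A^jB-F_t^T\Pi_{t+1}B\,(K_tA^jB).
$$

Hence $a_{j+1}\le C(a_j+a_0)$, and so $\|\Delta A^jB\|\le a_j\le Ca_0$. This proves the first relation.

For the second, let $V_t=U_{t+1}-F_tU_tF_t^T$. Then $\|J(\Delta,U_1)\|\asymp\|U_1\|+\sum_t\|V_t\|$, so it suffices to show that $\|V_t\|\asymp\beta\|\Pi B\|$, where $\Pi=\Pi_{t+1}$. The upper bound is immediate. For the lower bound, put

$$
\Pi^\flat=\Pi-(I-BB^\dagger)\Pi(I-BB^\dagger).
$$

This matrix is symmetric, $\Pi^\flat B=\Pi B$, and $\|\Pi^\flat\|\le2\|\Pi BB^\dagger\|\le C\|\Pi B\|/\beta$. Moreover,

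$$
-\langle\Pi^\flat,V_t\rangle=2\operatorname{tr}\big(\Pi BR_t^{-1}B^T\Pi\,F_tS_tF_t^T\big)\ge c\|\Pi B\|^2 .
$$

The Cauchy–Schwarz inequality gives $\|V_t\|\ge c\beta\|\Pi B\|$. ∎

## 3 IOC for indistinguishable agents in the noiseless case

Lemma 2.1 suggests that an error $\varepsilon$ in the second moments should cause an error of order $\varepsilon/(\beta\gamma)$ in the cost. We now construct a convex program with this property. The idea is to read off the gains from consecutive snapshots and to linearize the model around them.

Given $S,S_+\succ0$, let $\Lambda=(ASA^T)^{-1}$ and $\Omega=S_+^{-1}$. Let $R$ be the unique positive definite solution of

$$
R(B^T\Lambda B)R=B^T\Omega B. \tag{7}
$$

This is the equation for the optimal transport map between two Gaussian laws [11]. Then set

$$
\Theta=(B^T\Lambda B)^{-1}(R^{-1}B^T\Omega-B^T\Lambda),\qquad F=(I+B\Theta)^{-1}A,\qquad K=-\Theta F. \tag{8}
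$$

**Lemma 3.1 (Gain from two snapshots).** The matrices in (8) are well defined, and $F=A+BK$. If $S_+=\bar F_tS\bar F_t^T$, then $(R,K,F)=(\bar R_t,\bar K_t,\bar F_t)$. If $A,B$ are as in Definition 2.1, then on the set $cI\preceq S,S_+\preceq CI$ the matrices $R^{\pm1},F^{\pm1}$ are $O(1)$, and $(S,S_+)\mapsto(R,F)$ has Lipschitz constant $O(1)$.

**Proof.** By (7), $I+\Theta B=R$. Hence $I+B\Theta$ is invertible, and $(I+B\Theta)F=A$ gives $F=A+BK$.

Suppose $S_+=\bar F_tS\bar F_t^T$, and let $\bar\Theta=B^T\bar P_{t+1}$. By (3), $\Omega=(I+B\bar\Theta)^T\Lambda(I+B\bar\Theta)$. Since $(I+B\bar\Theta)B=B\bar R_t$, we obtain

$$
B^T\Omega B=\bar R_t(B^T\Lambda B)\bar R_t,\qquad B^T\Omega=\bar R_tB^T\Lambda(I+B\bar\Theta).
$$

Thus $R=\bar R_t$ and $\Theta=\bar\Theta$, and (3) gives $F=\bar F_t$ and $K=\bar K_t$.

Finally, $R$ and $F$ do not change when $B$ is replaced by $B/\beta$. They are smooth functions of $(A,B/\beta,S,S_+)$, which ranges over a compact set that is convex in $(S,S_+)$. ∎

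Let $\hat S_1,\dots,\hat S_N\succ0$ be estimates of the second moments, and let $(\hat R_t,\hat K_t,\hat F_t)$ be obtained from $(\hat S_t,\hat S_{t+1})$ by (7)–(8). Given positive definite self-adjoint operators $\hat{\mathcal W}_t$ on $\mathbb S^n$, consider

$$
\begin{aligned}
\underset{Q\succeq0,\ P_t,\,Z_t,\,D_t}{\text{minimize}}\quad&\sum_{t=1}^N\big\langle Z_t-\hat S_t,\ \hat{\mathcal W}_t^{-1}(Z_t-\hat S_t)\big\rangle\\
\text{subject to}\quad&P_N=Q,\quad P_t=Q+\hat K_t^T\hat K_t+\hat F_t^TP_{t+1}\hat F_t,\\
&D_t=-B\hat R_t^{-1}(\hat K_t+B^TP_{t+1}\hat F_t),\\
&Z_{t+1}=\hat F_tZ_t\hat F_t^T+\operatorname{sym}(D_t\hat S_t\hat F_t^T),\quad t=1,\dots,N-1,
\end{aligned}\tag{9}
$$

where $P_t,Z_t\in\mathbb S^n$. This is a convex quadratic program with one semidefinite constraint, and its size does not depend on $M$.

The constraints make $Z=(Z_1,\dots,Z_N)$ an affine function $Z(Q,Z_1)$. Its linear part $\hat J$ is given by (5) with coefficients $(\hat F_t,\hat R_t,\hat S_t)$. The first constraint is the policy evaluation step of Hewer [6], whose second-order accuracy underlies the next lemma.

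**Lemma 3.2.** Consider an $L$-regular instance, and let $\varepsilon=\max_t\|\hat S_t-S_t\|\le c$. Then $Z_t(\bar Q,S_1)=S_t+O(\varepsilon^2)$ for all $t$.

**Proof.** By Lemma 3.1, $\hat F_t-\bar F_t$ and $\hat R_t-\bar R_t$ are $O(\varepsilon)$, and thus $\hat K_t-\bar K_t=O(\varepsilon/\beta)$. Let $P_t$ and $D_t$ satisfy the constraints in (9) with $Q=\bar Q$. By (4),

$$
P_t-\bar P_t=\hat F_t^T(P_{t+1}-\bar P_{t+1})\hat F_t+(\hat K_t-\bar K_t)^T\bar R_t(\hat K_t-\bar K_t),
$$

so $P_t-\bar P_t=O(\varepsilon^2/\beta^2)$. Since $\hat K_t+B^T\bar P_{t+1}\hat F_t=\bar R_t(\hat K_t-\bar K_t)$,

$$
D_t=-B\hat R_t^{-1}\bar R_t(\hat K_t-\bar K_t)-B\hat R_t^{-1}B^T(P_{t+1}-\bar P_{t+1})\hat F_t=\bar F_t-\hat F_t+O(\varepsilon^2).
$$

Consequently,

$$
\hat F_tS_t\hat F_t^T+\operatorname{sym}(D_t\hat S_t\hat F_t^T)=\bar F_tS_t\bar F_t^T+O(\varepsilon^2)=S_{t+1}+O(\varepsilon^2).
$$

The claim follows by induction on $t$. ∎

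**Theorem 3.1 (Exact and stable recovery).** Consider an $L$-regular instance, and suppose $\hat{\mathcal W}_t\asymp\omega\,\mathrm{Id}$ for all $t$ and some scalar $\omega>0$. If $\varepsilon=\max_t\|\hat S_t-S_t\|\le c$, then (9) has a unique solution, and its cost matrix $\hat Q$ satisfies

$$
\gamma\|\hat Q-\bar Q\|\le\|(\hat Q-\bar Q)\Gamma\|\le C\varepsilon/\beta .
$$

In particular, $\hat Q=\bar Q$ for noiseless snapshots whose initial values span $\mathbb R^n$.

**Proof.** By Lemmas 3.1 and 2.1, $\hat J$ satisfies (6) and is therefore injective. The objective is thus a strongly convex function of $(Q,Z_1)$, and has a unique minimizer $(\hat Q,\hat Z_1)$. Comparing with the feasible point $(\bar Q,S_1)$ and using Lemma 3.2,

$$
\|Z(\hat Q,\hat Z_1)-\hat S\|\le C\|Z(\bar Q,S_1)-\hat S\|\le C\varepsilon .
$$

Hence $\|\hat J(\hat Q-\bar Q,\hat Z_1-S_1)\|\le C\varepsilon$, and (6) gives the bound. For noiseless data take $\hat S_t=S_t=M^{-1}\sum_ix_t^ix_t^{iT}$, which does not depend on the pairing. ∎

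## 4 IOC for indistinguishable agents in the noisy case

We use the stochastic setting of [15], without its norm bound.

**Assumption 2 (I.I.D. data).** All $x_1^i$ and $v_t^i$ are independent. The $x_1^i$ are identically distributed, with finite second moment $S_1=\mathbb E[x_1^ix_1^{iT}]\succ0$. The $v_t^i$ are identically distributed, with mean zero and finite covariance $\Sigma$.

Until Section 6, $\Sigma$ is known.

**Definition 4.1 (Regular noise).** Let $\sigma^2=\|\Sigma\|$. The noise is *$L$-regular* if $\Sigma\succ0$, $\sigma^2\le L$, $\sigma^2\|\Sigma^{-1}\|\le L$ and $\mathbb E\|v_t^i\|^4\le L\sigma^4$.

Define

$$
\hat S_t=\frac1M\sum_iy_t^iy_t^{iT}-\Sigma,\qquad S_t^M=\frac1M\sum_ix_t^ix_t^{iT},\qquad E_t=\hat S_t-S_t^M .
$$

Since every snapshot contains the same agents, $S^M_{t+1}=\bar F_tS^M_t\bar F_t^T$ holds exactly. We may therefore apply Section 3 with $S^M_t$ in place of $S_t$. Moreover, $E_t$ is the average over $i$ of

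$$
e_t^i=\operatorname{sym}(x_t^iv_t^{iT})+v_t^iv_t^{iT}-\Sigma .
$$

Given the initial values, these terms are independent and have mean zero. For Gaussian noise, the covariance operator of $e_t^i$ is

$$
\mathcal W_t(U)=2(\Sigma US_t+S_tU\Sigma+\Sigma U\Sigma), \tag{10}
$$

because $\operatorname{var}(2x^TUv+v^TUv)=4\operatorname{tr}(U\Sigma US_t)+2\operatorname{tr}(U\Sigma U\Sigma)$.

We choose the weights as in the generalized method of moments [4]. If $\Sigma\succ0$, let $\hat{\mathcal W}_t$ be (10) with $\hat S_t$ in place of $S_t$; otherwise let $\hat{\mathcal W}_t=\mathrm{Id}$. The estimator $\hat Q_M$ is the solution of (9), and is set to zero if some $\hat S_t$ is not positive definite.

For $\Sigma\succ0$, let $\mathcal W=\operatorname{diag}(\mathcal W_t)$ and let $J$ be evaluated at the true parameters. Define

$$
\mathcal V=\text{the }Q\text{-block of }(J^*\mathcal W^{-1}J)^{-1}. \tag{11}
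$$

**Theorem 4.1 (Consistency, error bound, and asymptotic normality).** Let Assumption 2 hold.

(a) $\hat Q_M\to\bar Q$ almost surely.

(b) Suppose the noise is $L$-regular. Condition on any initial values for which the instance is $L$-regular with $S_1^M$ in place of $S_1$. If $\delta\in(0,1)$ and $M\ge C\sigma^2/\delta$, then with probability at least $1-\delta$,

$$
\gamma\|\hat Q_M-\bar Q\|\le\|(\hat Q_M-\bar Q)\Gamma\|\le\frac{C\sigma}{\beta\sqrt{\delta M}} .
$$

(c) If $\bar Q\succ0$, $\Sigma\succ0$, and the noise has finite fourth moments, then $\sqrt M(\hat Q_M-\bar Q)$ converges in distribution to a centred Gaussian. For Gaussian noise, the limit is $\mathcal N(0,\mathcal V)$.

**Proof.** Let $\varepsilon=\max_t\|E_t\|$. By the strong law of large numbers, $S_1^M\to S_1$ and $\varepsilon\to0$ almost surely. Theorem 3.1, with a sufficiently large $L$, gives (a).

In (b), conditionally on the initial values,

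$$
\mathbb E\|E_t\|^2\le M^{-1}\big(8\operatorname{tr}S^M_t\operatorname{tr}\Sigma+2\mathbb E\|v_t^i\|^4\big)\le C\sigma^2/M .
$$

By Markov's inequality, $\varepsilon\le C\sigma/\sqrt{\delta M}\le c$ with probability at least $1-\delta$. On this event $\hat{\mathcal W}_t\asymp\sigma^2\mathrm{Id}$, and Theorem 3.1 applies.

In (c), the $e_t^i$ have finite second moments. Hence $\sqrt M E$, where $E=(E_1,\dots,E_N)$, has a centred Gaussian limit, whose covariance is $\mathcal W$ for Gaussian noise. By Lemma 3.2,

$$
Z(Q,Z_1)-\hat S=\hat J(Q-\bar Q,Z_1-S_1^M)-E+O(\varepsilon^2).
$$

By (a), the constraint $Q\succeq0$ is eventually inactive. The normal equations then give

$$
(\hat Q_M-\bar Q,\ \hat Z_1-S_1^M)=(\hat J^*\hat{\mathcal W}^{-1}\hat J)^{-1}\hat J^*\hat{\mathcal W}^{-1}\big(E+O(\varepsilon^2)\big). \tag{12}
$$

Here $\hat J\to J$, $\hat{\mathcal W}\to\mathcal W$ and $\sqrt M\varepsilon^2\to0$ in probability. Slutsky's lemma completes the proof. ∎

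The order in (b) cannot be improved, even by an observer who can distinguish the agents.

**Theorem 4.2 (Lower bound with known pairing).** Let the noise be Gaussian and $L$-regular, and fix initial values as in Theorem 4.1(b). Let

$$
r=c\min\{1,\ \sigma/(\beta\gamma\sqrt M)\},
$$

and let $w$ be a unit vector with $\|w^T\Gamma\|=\gamma$. Every estimator $\tilde Q$, even one that knows the pairing and the initial values, satisfies

$$
\max_{Q\in\{\bar Q,\ \bar Q+rww^T\}}\mathbb P_Q\big(\|\tilde Q-Q\|\ge r/2\big)\ge1/4 .
$$

**Proof.** Along the segment between the two costs, (6) bounds the derivative of $F_t$ in the direction $ww^T$ by $C\beta\gamma$. The two transition matrices $\Phi_t$ therefore differ by $O(\beta\gamma r)$. The Kullback–Leibler divergence between the two Gaussian laws of the paired data is at most $CM(\beta\gamma r/\sigma)^2$, which is at most $1/2$ for small $c$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two probabilities in the statement thus sum to at least $1/2$. ∎

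Next, we show that $\mathcal V$ is exactly optimal for unpaired Gaussian data. This requires showing that the snapshots contain asymptotically no more information than their second moments.

Samples with lost pairing are known as broken samples [2], and batches of them are studied in [1]. For two snapshots, the conditional expectation below is analysed in [5] by a chaos decomposition. We need only its leading term, but for any number of snapshots, and give a direct proof.

**Lemma 4.1.** Let $y=(y_1,\dots,y_N)$ be a nondegenerate centred Gaussian vector, and let $s(y)$ be a centred quadratic form. Let $s_0$ be the $L^2$-projection of $s$ onto the centred versions of the forms $\sum_ty_t^TU_ty_t$. For i.i.d. copies $y^1,\dots,y^k$, let $\mathcal F_k$ be generated by the $N$ unordered snapshots, and put

$$
i_k=\Big\|\mathbb E\Big[\sum_is(y^i)\Bigm|\mathcal F_k\Big]\Big\|_{L^2}^2 .
$$

Then $i_k/k\ge\|s_0\|_{L^2}^2$ and $i_k/k\to\|s_0\|_{L^2}^2$.

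**Proof.** All norms and inner products here are in $L^2$. The inequality holds because $\sum_is_0(y^i)$ is $\mathcal F_k$-measurable.

For the limit we may assume $i_k>0$. Let $g_k$ be the conditional expectation, normalized to unit norm. It is a centred symmetric function of $y^1,\dots,y^k$. Its Hoeffding decomposition [13, Sec. 11.4] gives

$$
\mathbb E[g_k\mid y^1,y^2]=f_k(y^1)+f_k(y^2)+b_k(y^1,y^2),\qquad k\|f_k\|^2+\tbinom k2\|b_k\|^2\le1,
$$

where $f_k(y^1)=\mathbb E[g_k\mid y^1]$. Also, $\sqrt{i_k/k}=\langle\sqrt kf_k,s\rangle$. Pass to a subsequence that realizes $\limsup i_k/k$ and along which $\sqrt kf_k$ converges weakly to some $f$. Then $\|f\|\le1$, and $\sqrt kb_k\to0$.

Fix $t$. The function $g_k$ is unchanged when $y_t^1$ and $y_t^2$ are exchanged, and hence so is $\mathbb E[g_k\mid y^1,y^2]$. The exchange preserves null sets, since the density $p$ of $y$ is positive. The almost everywhere invariant functions therefore form a closed, hence weakly closed, subspace of $L^2$. It follows that $f(y^1)+f(y^2)$ is invariant.

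Fixing a typical $y^2$, we see that $f(y)$ is the sum of a locally integrable function of $y_t$ and one of the other blocks. As $t$ was arbitrary, $\partial_a\partial_bf=0$ in the sense of distributions whenever the coordinates $a,b$ lie in different blocks. Test this against $p(y)\chi(y/\rho)$, with $\chi$ a smooth cutoff, and let $\rho\to\infty$. Dominated convergence gives

$$
\int f\,\partial_a\partial_bp\,dy=0\qquad\text{for $a,b$ in different blocks.} \tag{13}
$$

Let $\mathsf C$ be the covariance of $y$, and write $s-s_0=y^TXy-\operatorname{tr}(X\mathsf C)$ with $X$ symmetric. Since $\operatorname{cov}(y^TXy,y^TUy)=2\operatorname{tr}(\mathsf CX\mathsf CU)$, the definition of $s_0$ says that the diagonal blocks of $\mathsf CX\mathsf C$ vanish. Direct differentiation gives

$$
(s-s_0)\,p=\sum_{a,b}(\mathsf CX\mathsf C)_{ab}\,\partial_a\partial_bp .
$$

By (13), $\langle f,s\rangle=\langle f,s_0\rangle\le\|s_0\|$, which proves the lemma. ∎

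Consider now the model with $x_1^i\sim\mathcal N(0,S_1)$ and $v_t^i\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is known and $\theta=(Q,S_1)$ is unknown. Call a loss $\ell\ge0$ *bowl-shaped* if its sublevel sets are convex and symmetric about zero.

**Theorem 4.3 (Asymptotic efficiency).** In this model, let both components of $\bar\theta$ be positive definite, and let $\ell$ be bounded, continuous and bowl-shaped. Every sequence $\tilde Q_M$ of estimators based on the unordered snapshots satisfies

$$
\sup_{\mathscr H}\ \limsup_{M\to\infty}\ \max_{h\in\mathscr H}\ \mathbb E_{\bar\theta+h/\sqrt M}\ \ell\big(\sqrt M(\tilde Q_M-Q_{M,h})\big)\ \ge\ \int\ell\,d\mathcal N(0,\mathcal V).
$$

Here $\mathscr H$ ranges over finite sets, and $Q_{M,h}$ is the first component of $\bar\theta+h/\sqrt M$. Equality holds for $\hat Q_M$.

**Proof.** We use two standard results. First, differentiability in quadratic mean is inherited by any statistic, whose score is the conditional expectation of the original score (see [12]). Second, consider an i.i.d. model that is differentiable in quadratic mean, with nonsingular Fisher information $\mathcal I$. Then the displayed inequality holds, even with $\liminf$, with $\mathcal V$ replaced by the corresponding block of $\mathcal I^{-1}$ [13, Thm. 8.11].

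Fix $k$, and let $M$ run through the multiples of $k$. Split the agents into groups of size $k$, and reveal the unordered snapshots of each group. The original data are a function of these i.i.d. observations. If $\mathcal I_k$ is the information in one group, we obtain the bound with $\mathcal V$ replaced by the $Q$-block of $(\mathcal I_k/k)^{-1}$.

For one paired trajectory, the score in a direction $h$ is a centred quadratic form. Its covariance with $\sum_ty_t^TU_ty_t$ is $\langle U,Jh\rangle$. Let $\mathcal C$ be the covariance operator of $(y_ty_t^T)_{t=1}^N$. By Lemma 4.1,

$$
\mathcal I_k/k\succeq J^*\mathcal C^{-1}J\succ0,\qquad \mathcal I_k/k\to J^*\mathcal C^{-1}J .
$$

Now $y_ty_t^T-\Sigma=\bar\Phi_tx_1x_1^T\bar\Phi_t^T+e_t$, and $J(0,U_1)=(\bar\Phi_tU_1\bar\Phi_t^T)_t$. Hence $\mathcal C=\mathcal W+J\mathcal DJ^*$, where $\mathcal D=\operatorname{diag}(0,\operatorname{cov}(x_1x_1^T))$. With $\mathcal K=J^*\mathcal W^{-1}J$, we have $\mathcal C\mathcal W^{-1}J=J(\mathrm{Id}+\mathcal D\mathcal K)$, and therefore

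$$
(J^*\mathcal C^{-1}J)^{-1}=\mathcal K^{-1}+\mathcal D .
$$

The $Q$-block of this operator is $\mathcal V$. Letting $k\to\infty$ proves the bound.

For the equality, realize all the models on one probability space by writing $x_1^i=S_1^{1/2}\zeta^i$ with $\zeta^i$ standard normal. Replacing $\bar\theta$ by $\bar\theta+h/\sqrt M$ changes $\sqrt ME$ by a term that tends to zero in $L^2$. The constants leading to (12) are locally uniform in $\theta$. Hence $\sqrt M(\hat Q_M-Q_{M,h})$ converges in distribution to $\mathcal N(0,\mathcal V)$ for every $h$. ∎

**Remark 4.1.** For Gaussian noise, the limit in Theorem 4.1(c) depends on the initial distribution only through $S_1$. For particular non-Gaussian distributions, higher moments may carry further information, and we do not claim efficiency there.

## 5 On numerical ill-conditioning

The estimator of [15] minimizes $\sum_{t=1}^N\langle Q,\hat S_t\rangle-\langle P_1,\hat S_1\rangle$ over $Q,P_t\succeq0$. The constraints are $\|Q\|^2\le\varphi$, $P_N=Q$, and that $P_t$ is bounded above by the Riccati map applied to $P_{t+1}$. By monotonicity of that map, the largest feasible $P_1$ is the solution $P_1(Q)$ of (2). Hence, when $\hat S_1\succ0$, the estimate $Q_M^{\rm ZR}$ minimizes

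$$
\Psi_M(Q)=\sum_{t=1}^N\langle Q,\hat S_t\rangle-\langle P_1(Q),\hat S_1\rangle
$$

over $Q\succeq0$ with $\|Q\|^2\le\varphi$. This function is convex, since $x^TP_1(Q)x$ is a minimum of affine functions of $Q$.

**Theorem 5.1 (Cost of the semidefinite relaxation).** Let Assumption 2 hold, with $\Sigma\succ0$ and finite fourth moments of the noise. Suppose $\bar Q\succ0$ and $\|\bar Q\|^2<\varphi$. Then $\sqrt M(Q_M^{\rm ZR}-\bar Q)$ converges in distribution to a Gaussian $\mathcal N(0,\mathcal V^{\rm ZR})$. If the instance and the noise are $L$-regular and the noise is Gaussian, then

$$
\sqrt{\operatorname{tr}\mathcal V^{\rm ZR}}\asymp\frac{\sigma}{\gamma^2},\qquad \sqrt{\operatorname{tr}\mathcal V}\asymp\frac{\sigma}{\beta\gamma},\qquad\text{and hence}\qquad \sqrt{\frac{\operatorname{tr}\mathcal V^{\rm ZR}}{\operatorname{tr}\mathcal V}}\asymp\kappa .
$$

**Proof.** By (5), $\Pi_1=\sum_t\Phi_t^T\Delta\Phi_t$. Therefore

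$$
\nabla\Psi_M(Q)=\sum_t\big(\hat S_t-\Phi_t\hat S_1\Phi_t^T\big),\qquad \nabla\Psi_M(\bar Q)=\sum_{t=2}^N\big(E_t-\bar\Phi_tE_1\bar\Phi_t^T\big).
$$

Almost surely, $\Psi_M$ converges in $C^2$ near $\bar Q$ to a function that is stationary at $\bar Q$. The Hessian of the limit at $\bar Q$ is $\mathcal H\Delta=-\sum_tU_t$, where $(U_t)=J(\Delta,0)$. Substituting $\Delta=\Pi_t-\bar F_t^T\Pi_{t+1}\bar F_t$ and summing by parts gives

$$
\begin{aligned}
\langle\Delta,\mathcal H\Delta\rangle&=-\sum_{t=1}^{N-1}\langle\Pi_{t+1},U_{t+1}-\bar F_tU_t\bar F_t^T\rangle\\
&=2\sum_{t=1}^{N-1}\operatorname{tr}\big(\Pi_{t+1}B\bar R_t^{-1}B^T\Pi_{t+1}S_{t+1}\big)\asymp\|\Delta\Gamma\|^2,
\end{aligned}
$$

where the last step is (6). Thus $\lambda_{\min}(\mathcal H)\asymp\gamma^2$, and in particular $\mathcal H\succ0$.

By convexity, $Q_M^{\rm ZR}\to\bar Q$ almost surely, so the constraints are eventually inactive. A Taylor expansion of $\nabla\Psi_M$ then yields

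$$
\sqrt M(Q_M^{\rm ZR}-\bar Q)=-\mathcal H^{-1}\sqrt M\,\nabla\Psi_M(\bar Q)+o_p(1).
$$

This proves asymptotic normality, with $\mathcal V^{\rm ZR}=\mathcal H^{-1}\mathcal O\mathcal H^{-1}$, where $\mathcal O$ is the covariance of $\sqrt M\,\nabla\Psi_M(\bar Q)$.

For regular Gaussian noise, the $\sqrt ME_t$ are uncorrelated with covariances $\mathcal W_t\asymp\sigma^2\mathrm{Id}$. Hence $\mathcal O\asymp\sigma^2\mathrm{Id}$, and $\operatorname{tr}\mathcal V^{\rm ZR}\asymp\sigma^2\operatorname{tr}\mathcal H^{-2}\asymp\sigma^2\gamma^{-4}$. On the other hand, by (11), the Schur complement formula and (6),

$$
\langle\Delta,\mathcal V^{-1}\Delta\rangle=\min_{U_1}\big\langle J(\Delta,U_1),\mathcal W^{-1}J(\Delta,U_1)\big\rangle\asymp\beta^2\|\Delta\Gamma\|^2/\sigma^2 .
$$

Thus $\operatorname{tr}\mathcal V\asymp\sigma^2/(\beta\gamma)^2$. Finally, $\beta/\gamma\asymp\kappa$. ∎

Together with Theorem 4.2, this separates two sources of ill-conditioning. One factor $\gamma^{-1}$ is intrinsic and is present even for distinguishable agents. The second is caused by the estimator, and (9) removes it. For scale, the condition numbers reported in [15, Sec. 6.1] range from about $3\cdot10^2$ to $7\cdot10^5$.

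**Example 5.1 (Sampled systems).** Let $(A_c,B_c)$ have controllability index $\nu$, with $B_c$ of full column rank, and fix $N\ge\nu+1$. Sample with period $\tau\to0$, so that $A=e^{\tau A_c}$ and $B=\int_0^\tau e^{sA_c}B_c\,ds$. Here constants also depend on $(A_c,B_c)$.

Clearly $\beta\asymp\tau$. Since $(A-I)^jB/\tau^{j+1}\to A_c^jB_c$, we have $\gamma\ge c\tau^\nu$. A unit vector $w$ with $w^TA_c^jB_c=0$ for all $j\le\nu-2$ satisfies $w^TA^jB=O(\tau^\nu)$ for $j\le N-2$. Thus $\gamma\asymp\tau^\nu$.

In the Gaussian setting of Theorem 5.1, the asymptotic error of $Q_M^{\rm ZR}$ therefore has order $\sigma\tau^{-2\nu}/\sqrt M$, while that of $\hat Q_M$ has order $\sigma\tau^{-\nu-1}/\sqrt M$.

## 6 IOC for indistinguishable agents with unknown noise covariance

If $\Sigma$ is unknown, the second moments reveal only $S_t+\Sigma$, $t=1,\dots,N$. We show that a sufficiently long window determines this sequence for all integer times. The two tails of the extended sequence then determine the cost.

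Recall that $(A,Q)$ is *detectable* if $A$ is Schur stable on the unobservable subspace of $(A,Q)$. This holds whenever $Q\succ0$.

Continue (2) to all $t\le N$. By controllability, $P_t$ increases, as $t\to-\infty$, to a solution $P$ of the algebraic Riccati equation. Let $R,K,F$ be the corresponding limits. If $(A,Q)$ is detectable, then $F$ is Schur stable.

With $\lambda_t=P_tx_t$, (3) gives the Hamiltonian recursion

$$
x_t=A^{-1}(x_{t+1}+BB^T\lambda_{t+1}),\qquad\lambda_t=Qx_t+A^T\lambda_{t+1}, \tag{14}
$$

with $\lambda_N=Qx_N$. The matrix $T$ of the map $(x_{t+1},\lambda_{t+1})\mapsto(x_t,\lambda_t)$ is symplectic. For all $k\in\mathbb Z$, define

$$
X_k=\begin{bmatrix}I&0\end{bmatrix}T^k\begin{bmatrix}I\\Q\end{bmatrix}S_N\begin{bmatrix}I&Q\end{bmatrix}(T^k)^T\begin{bmatrix}I\\0\end{bmatrix}.
$$

For $k\ge0$ we have $X_k=S_{N-k}$, where $S_{t+1}=F_tS_tF_t^T$ is continued backwards. Let $z$ denote the shift in $k$.

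**Lemma 6.1.** There is a monic polynomial $q$ of degree $2n^2$, depending polynomially on $Q$, such that $q(0)\ne0$ and $(z-1)q(z)X=0$.

**Proof.** Let $\mu_1,\dots,\mu_{2n}$ be the eigenvalues of $T$. They are nonzero and come in reciprocal pairs. The operator $Z\mapsto TZT^T$ on $\mathbb S^{2n}$ has the $n(2n+1)$ eigenvalues $\mu_i\mu_j$, $i\le j$. Its characteristic polynomial is thus $(z-1)^nq(z)$, with $q$ as stated.

If the $\mu_i$ are distinct, the operator is diagonalizable and is annihilated by $(z-1)q(z)$. Matrices with distinct eigenvalues are dense in the symplectic group, so this identity holds for every symplectic $T$. ∎

The next lemma uses the standard decoupling of (14) by the algebraic Riccati equation; cf. [3].

**Lemma 6.2.** Let $(A,Q)$ be detectable, and put

$$
G=\sum_{j\ge0}F^jBR^{-1}B^T(F^T)^j\succ0,\qquad\Xi=P-Q=A^TPF\succeq0 .
$$

Then $I-G\Xi$ is invertible and $H=\Xi(I-G\Xi)^{-1}\succeq0$. With $Y=(I-G\Xi)S_N(I-G\Xi)^T$,

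$$
X_k=\big(F^{-k}+G(F^T)^kH\big)\,Y\,\big(F^{-k}+G(F^T)^kH\big)^T,\qquad k\in\mathbb Z. \tag{15}
$$

**Proof.** With $\eta_t=\lambda_t-Px_t$, the recursion (14) becomes $\eta_t=F^T\eta_{t+1}$ and $Fx_t=x_{t+1}+BR^{-1}B^T\eta_{t+1}$. Since $G-FGF^T=BR^{-1}B^T$, its general solution is

$$
x_{N-k}=F^{-k}(x_N+G\eta_N)-G(F^T)^k\eta_N,\qquad k\in\mathbb Z. \tag{16}
$$

First take $\eta_N=-G^{-1}x_N$. Then $(x_t,\lambda_t)\to0$ as $t\to-\infty$. By (14),

$$
x_t^T\lambda_t-x_{t+1}^T\lambda_{t+1}=x_t^TQx_t+\|B^T\lambda_{t+1}\|^2 .
$$

Summing over $t<N$ gives

$$
x_N^T(G^{-1}-P)x_N=\sum_{t<N}\big(x_t^TQx_t+\|B^T\lambda_{t+1}\|^2\big).
$$

If this vanishes, then $x_{t+1}=Ax_t$ and $Qx_t=0$ for all $t<N$. The states $x_t$ with $t\le N-n$ then lie in the unobservable subspace, where $A$ is stable. Hence $x_N=A^kx_{N-k}\to0$, that is, $x_N=0$.

It follows that $G^{-1}\succ P\succeq\Xi$. Therefore $I-G\Xi$ is invertible, and $H=\Xi+\Xi(G^{-1}-\Xi)^{-1}\Xi\succeq0$. Finally, taking $\eta_N=-\Xi x_N$ in (16) gives (15). ∎

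As $F$ is stable and invertible, (15) implies

$$
\lim_{k\to+\infty}F^kX_k(F^k)^T=Y,\qquad\lim_{k\to-\infty}\big(G(F^T)^k\big)^{-1}X_k\big(G(F^T)^k\big)^{-T}=HYH. \tag{17}
$$

Both limits are unchanged if a constant matrix is added to $X_k$. If $S_N\succ0$, then $Y\succ0$, and the first limit shows that $\lambda_{\min}(S_t)\to\infty$ as $t\to-\infty$.

**Theorem 6.1 (Global identifiability with unknown noise).** Let $N\ge4n^2+1$, let $(A,\bar Q)$ be detectable, and let $S_1\succ0$. Suppose $Q',S_1'\in\mathbb S^n_+$ and $\Sigma'\in\mathbb S^n$ satisfy

$$
S_t'+\Sigma'=S_t+\Sigma,\qquad t=1,\dots,N,
$$

where $S'_t$ is generated by $(Q',S_1')$. Then $(Q',S_1',\Sigma')=(\bar Q,S_1,\Sigma)$. If $\bar Q\succ0$, the derivative of $(Q,S_1,\Sigma)\mapsto(S_t+\Sigma)_{t=1}^N$ at the true parameters is also injective.

**Proof.** Unprimed quantities belong to $\bar Q$. Let $D=\Sigma'-\Sigma$. By Lemma 6.1, the sequence $X_k-X_k'-D$ is annihilated by $(z-1)q(z)q'(z)$, where $q'$ is the polynomial for $Q'$. This product is monic, has degree $4n^2+1$, and has nonzero constant term. The sequence vanishes at $N$ consecutive indices, and hence

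$$
X_k-X_k'=D\qquad\text{for all }k\in\mathbb Z. \tag{18}
$$

We first show that the limiting gains agree, by using the inequality behind [15, Lem. 3.1] in both directions. Let $\delta Q=Q'-\bar Q$ and $\delta P_t=P_t'-P_t$. By (2) and (4),

$$
\delta Q-\delta P_t+F_t^T\delta P_{t+1}F_t=(K_t-K_t')^TR_t'(K_t-K_t').
$$

Take the inner product with $S_t$. Do the same with the two models exchanged, and add. By (18) and $R_t'\succeq I$,

$$
\langle\delta Q-\delta P_t+\delta P_{t+1},\,D\rangle\ge\lambda_{\min}(S_t)\,\|K_t-K_t'\|^2 .
$$

As $t\to-\infty$, the left side stays bounded while $\lambda_{\min}(S_t)\to\infty$. Thus $K'=K$ and $F'=F$.

An unobservable eigenvector of $(A,Q')$ lies in the kernel of every $P'_t$, so it is an eigenvector of $F'$ with the same eigenvalue. Since $F'=F$ is stable, $(A,Q')$ is detectable. Further, $B^TP'=-KF^{-1}=B^TP$, and so $R'=R$ and $G'=G$.

Both models therefore satisfy (17) with the same $F$ and $G$. By (18), $Y'=Y\succ0$ and $H'YH'=HYH$. The positive semidefinite matrices $Y^{1/2}HY^{1/2}$ and $Y^{1/2}H'Y^{1/2}$ have the same square, and hence $H'=H$. Since $\Xi=(I+HG)^{-1}H$, we get $\Xi'=\Xi$. Then $P'=A^{-T}\Xi F^{-1}=P$ and $Q'=P-\Xi=\bar Q$. Now $Y'=Y$ gives $S_N'=S_N$, so that $D=0$ and $S_1'=S_1$.

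For the last claim, let a dot denote the derivative along a direction $(\Delta,U_1,-D)$ in the kernel. Then $\dot X_k=D$ for $0\le k<N$. Differentiating the identity in Lemma 6.1 and applying $q(z)$ gives $(z-1)q(z)^2\dot X=0$. As before, $\dot X_k=D$ for all $k\in\mathbb Z$.

Since $F$ is stable, the implicit function theorem shows that $P$ is smooth in $Q$ near $\bar Q$, with $\dot P=\Delta+F^T\dot PF$. Since $F_t\to F$, we also have $\Pi_t\to\dot P$ as $t\to-\infty$. Taking the inner product of the second recursion in (5) with $\Pi_{t+1}$ yields

$$
\langle\Delta-\Pi_t+\Pi_{t+1},D\rangle=-2\operatorname{tr}\big(\Pi_{t+1}BR_t^{-1}B^T\Pi_{t+1}S_{t+1}\big).
$$

The left side is bounded, so $\dot PB=0$. Hence $\dot F=0$ and $\dot G=0$.

Now differentiate (15) and take the two limits in (17). This gives $\dot Y=0$ and $\dot HYH+HY\dot H=0$. Since $\bar Q\succ0$, we have $\Xi=A^TP(I+BB^TP)^{-1}A\succ0$, and thus $H\succ0$. The eigenvalues of $YH$ are then positive, and the Lyapunov equation forces $\dot H=0$. In turn, $\dot\Xi=0$, $\dot P=0$, $\Delta=0$ and $D=\dot S_N=0$. Finally, $U_1=D=0$. ∎

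To obtain an estimator, let $\hat C_t=M^{-1}\sum_iy_t^iy_t^{iT}$ and consider

$$
\underset{Q,\,Z,\,\Sigma'\in\mathbb S^n_+,\ \|Q\|^2\le\varphi}{\text{minimize}}\quad\sum_{t=1}^N\big\|\Phi_t(Q)Z\Phi_t(Q)^T+\Sigma'-\hat C_t\big\|^2. \tag{19}
$$

The size of this problem is independent of $M$, but it is not convex.

**Theorem 6.2 (Consistency with unknown noise).** Let Assumption 2 hold. Suppose $N\ge4n^2+1$, $(A,\bar Q)$ is detectable, and $\|\bar Q\|^2\le\varphi$. Then global minimizers of (19) converge almost surely to $(\bar Q,S_1,\Sigma)$. If in addition $\bar Q\succ0$ and the noise has finite fourth moments, the errors in $\bar Q$ and $\Sigma$ are $O_p(M^{-1/2})$.

**Proof.** The feasible point $(\bar Q,S_1^M,\Sigma)$ has objective value $\|E\|^2$, which tends to zero almost surely. The term $t=1$ bounds $Z+\Sigma'$, and hence both $Z$ and $\Sigma'$. Minimizers therefore exist and almost surely stay in a compact set. Every limit point reproduces $(S_t+\Sigma)_t$, and so equals $(\bar Q,S_1,\Sigma)$ by Theorem 6.1.

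If $\bar Q\succ0$, the moment map is smooth with injective derivative, and is thus bi-Lipschitz near this point. Its values at the minimizer and at $(\bar Q,S_1^M,\Sigma)$ differ by at most $2\|E\|=O_p(M^{-1/2})$. ∎

**Remark 6.1 (Detectability cannot be dropped).** Take

$$
A=\operatorname{diag}(1,2,\tfrac12),\quad B=(1,1,1)^T,\quad Q=\operatorname{diag}(1,0,0),\quad Q'=\operatorname{diag}(0,\tfrac12,\tfrac18).
$$

Optimal trajectories are the solutions of (14) with $\lambda_{N+1}=0$. For a diagonal cost,

$$
(T+T^{-1})(w,0)=\big((A+A^{-1}+BB^TA^{-1}Q)w,\ 0\big).
$$

For both costs, $w=(1,2,2)^T$ is an eigenvector of the matrix on the right, with eigenvalue $3$. The trajectory defined by $\xi_{N+1}=w$, $\xi_N=A^{-1}w$ and $\xi_{t-1}=3\xi_t-\xi_{t+1}$ is therefore optimal for both.

Let $e_1,e_2,e_3$ be the standard basis, and put $a_t=2^{t-N-1}e_2$ and $b_t=2^{N+1-t}e_3$. The same formula shows that $a_t$ and $b_t$ are optimal for $Q$, while $a_t-b_t$ and the constant $e_1$ are optimal for $Q'$. Hence

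$$
S_t=\xi_t\xi_t^T+a_ta_t^T+b_tb_t^T,\qquad S_t'=\xi_t\xi_t^T+(a_t-b_t)(a_t-b_t)^T+e_1e_1^T
$$

are positive definite moment sequences for $Q$ and $Q'$. Their difference is the constant $D=\operatorname{sym}(e_2e_3^T)-e_1e_1^T$. With $\Sigma=2I$ and $\Sigma'=2I+D\succ0$, the two models have the same observed second moments, for every $N$.

## 7 Conclusions

We have studied inverse linear-quadratic optimal control from unpaired snapshots. For known noise covariance, a convex program recovers the cost with an error that is linear in $\gamma^{-1}$, on regular instances with a fixed horizon. For Gaussian noise, this order is optimal even among estimators that know the pairing. For Gaussian noise and a positive definite cost, the asymptotic error of the estimator in [15] is quadratic in $\gamma^{-1}$. If the initial values are also Gaussian, the new estimator is asymptotically efficient. For detectable costs and $N\ge4n^2+1$, the noise covariance can be identified along with the cost.

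Our constants may grow exponentially with the horizon, and the bound $4n^2+1$ is not claimed to be sharp. It remains open whether an unknown noise covariance can be handled by a convex program.
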